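# A de Finetti theorem for dense graphs visited by random walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a random walk explores a graphon, the likelihood of the discovered graph depends on the order of discovery only through the last vertex. We ask whether this symmetry characterizes the model, and we show that it does in the dense non-bipartite case. Call a vertex a *possible seed* if the same graph could have been collected by a chain starting from it. An infinite random graph is a mixture of random walks on connected non-bipartite graphons if and only if it has this symmetry and the possible seeds adjacent to the true seed have positive lower density. Latent positions, the Markov property and uniform recruitment all follow from these two conditions. We deduce that the block model likelihood of Tran and Vo is determined, up to mixing, by its sufficient statistics. We also treat arbitrary seeds, and we show that no sublinear growth condition can replace the density condition. The proof combines Pósa rotations with an entropy bound for uniform Hamiltonian paths.

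**Contents.** 1. Introduction. 2. Probabilistic setting. 3. Local form of a uniform route. 4. Representation via graphons. 5. Examples. 6. Conclusion.

## 1 Introduction

Chain-referral surveys, such as respondent-driven sampling [13], reach a hidden population by asking each participant to recruit the next. Their analysis usually starts from a mechanism: there is an underlying network, and the survey is a random walk on it. For independent samples of vertices, one can start from a symmetry instead. By the theorem of Aldous and Hoover [2, 14] (see also [9]), an infinite random graph whose labels are exchangeable is a mixture of graphon models. We look for the symmetry that plays this role for a random walk.

We use the model of Athreya and Röllin [3], whose stochastic block model (SBM) version was studied by Tran and Vo [21]. Fix $Q\ge1$ and write $[n]=\{1,\dots,n\}$. A *graphon* is a symmetric measurable function $\kappa:[0,1]^2\to[0,1]$, given here together with a measurable type function $\zeta:[0,1]\to[Q]$. Taking $Q=1$ means that no types are observed. Put $d(x)=\int\kappa(x,y)\,dy$.

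Let $X_1$ be uniform on $[0,1]$, and let $(X_i)$ be the Markov chain with kernel $K(x,dy)=\kappa(x,y)\,dy/d(x)$. Vertex $i$ has type $Z_i=\zeta(X_i)$ and is joined to $i+1$. Every other pair $\{i,j\}$ is joined independently with probability $\kappa(X_i,X_j)$. We write $G$ for the resulting graph on $\mathbb N=\{1,2,\dots\}$, $G_n$ for its restriction to $[n]$, and $\mathbb P_\kappa$ for its law. If $X_1=x$, the law is written $\mathbb P_{\kappa,x}$.

Call *referral graph* any simple graph with types, on $[n]$ or on $\mathbb N$, in which $i\sim i+1$ for all $i$. Vertex $1$ is the *seed*. If $g$ is a referral graph on $[n]$ with types $z_i$ and adjacency matrix $(y_{ij})$, then

$$
\mathbb P_\kappa(G_n=g)=\int_{[0,1]^n}\prod_{i\le n}\mathbf 1_{\zeta(x_i)=z_i}\prod_{i<j}b\big(y_{ij},\kappa(x_i,x_j)\big)\prod_{i<n}\frac1{d(x_i)}\,dx, \tag{1.1}
$$

where $b(y,p)=p^y(1-p)^{1-y}$. For an SBM with proportions $\alpha_q$ and connection probabilities $\pi_{qr}$, this is the complete likelihood of [21]:

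$$
\mathcal L(g;\alpha,\pi)=\prod_{q\le r}\pi_{qr}^{N_n^{q\leftrightarrow r}}(1-\pi_{qr})^{N_n^{q\nleftrightarrow r}}\prod_{q}\frac{\alpha_q^{N_n^q}}{\big(\sum_r\pi_{qr}\alpha_r\big)^{N_n^q-\mathbf 1_{z_n=q}}}. \tag{1.2}
$$

Here $N_n^q$ counts the vertices of type $q$, while $N_n^{q\leftrightarrow r}$ and $N_n^{q\nleftrightarrow r}$ count the edges and non-edges between types $q$ and $r$.

Neither formula distinguishes the recruitment edges from the others. Given the unlabelled graph and its last vertex, the order of the interviews is therefore a uniform Hamiltonian path ending at that vertex, whatever $\kappa$ is. We take this property as a definition. For a permutation $\sigma$, let $g^\sigma$ be the graph in which vertex $i$ plays the role of vertex $\sigma(i)$ of $g$.

**Definition 1.1.** Let $G$ be a random referral graph on $\mathbb N$, with law $\mathbb P$.

- The law $\mathbb P$ is *route-exchangeable* if $\mathbb P(G_n=g)=\mathbb P(G_n=g^\sigma)$ whenever $g$ and $g^\sigma$ are referral graphs on $[n]$ and $\sigma(n)=n$.
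- A *route* of $G$ is a finitely supported permutation $\sigma$ of $\mathbb N$ such that $\sigma(i)\sim\sigma(i+1)$ for all $i$.
- The set of *possible seeds* is $S=\{\sigma(1):\sigma\text{ is a route}\}$. We put $D_n=\#\{v\in S\cap[n]:v\sim1\}$.

A graphon is *connected* if $\int_{A\times A^c}\kappa>0$ whenever $0<|A|<1$. It is *bipartite* if it vanishes a.e. on $A^2\cup(A^c)^2$ for some $A$. Our main result is the following.

**Theorem 1.2.** *For the law $\mathbb P$ of a referral graph on $\mathbb N$, the following are equivalent.*

*(a) $\mathbb P$ is a mixture of laws $\mathbb P_\kappa$, with $\kappa$ connected and non-bipartite.*

*(b) $\mathbb P$ is route-exchangeable, and almost surely every vertex is a possible seed and has a positive density of neighbours.*

*(c) $\mathbb P$ is route-exchangeable, and almost surely $\liminf_n D_n/n>0$.*

*The mixing measure on laws is then unique. More generally, every route-exchangeable law is a convex combination of such a mixture and of a route-exchangeable law with $\mathbb E D_n=o(n)$.*

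The prototype for this statement is the theorem of Diaconis and Freedman [8]: a recurrent process whose law depends only on its initial state and its transition counts is a mixture of Markov chains. There the trajectory is a uniform Eulerian path through observed states. Halberstam and Hutchcroft [12] settled the transient case.

The closest results that we know are those of Petersen and Schmidt [18] and of Aaronson, Nakada and Sarig [1] on exchangeable measures for subshifts. Their Markov shifts correspond to an adjacency that is a known $0$–$1$ function, not necessarily symmetric, of observed symbols from a countable alphabet. In our problem the state space and the constraint are both unknown, the edges are random, and no vertex is visited twice.

Other symmetries of networks are associated with independent sampling of vertices or edges [6, 22]. Orbanz [17] develops this correspondence and notes that designs which follow edges are much harder to understand. We have not found route-exchangeability, or a characterization of $\mathbb P_\kappa$ by invariance, in the literature.

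Two known ideas enter the proof. The first is Pósa's rotation of a path [19]. The second is the chain rule for entropy, as used in information-theoretic proofs of de Finetti's theorem [5, 11]. We add the following construction: give each vertex a weight equal to the proportion of routes that start from it. This weighted graph turns out to approximate the graphon. Random walks were related to Hamiltonian cycles by Cuckler and Kahn [7] for graphs of minimum degree at least $n/2$, whereas our estimates need no minimum degree.

Section 2 collects the background. Section 3 compares a uniform route with a weighted random walk. Section 4 proves Theorem 1.2, and then treats block models and arbitrary seeds. Section 5 shows that the hypotheses are sharp.

## 2 Probabilistic setting

Throughout, $\|\cdot\|$ is the total variation norm, equal to the $\ell^1$ norm on a countable set.

### 2.1 Random walk on a graphon

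Let $\kappa$ be connected and non-bipartite, and put $\bar d=\int d$. Then $d>0$ a.e., and $K$ is reversible for the probability $m(dx)=d(x)\,dx/\bar d$. Connectedness makes the chain irreducible. A reversible chain has period $1$ or $2$, and period $2$ would make $\kappa$ bipartite. An irreducible aperiodic chain with an invariant probability converges to it from almost every starting point [20, Theorem 1], so

$$
\|K^n(x,\cdot)-m\|\to0\quad\text{for a.e. }x. \tag{2.1}
$$

Consequently, blocks of the chain separated by growing gaps become independent in total variation, and all but the initial block become stationary. A stationary pair of consecutive positions has density $\kappa/\bar d$.

For an arbitrary graphon, the set $\{d>0\}$ splits, up to a null set, into countably many *components*. The graphon is connected on each of them and vanishes a.e. between them [4, Lemma 5.17].

### 2.2 Limits of graphs with types

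We use the compactness theorem for graphons with finitely many types [10, Theorem 3.7]. Any sequence $(\kappa_r,\zeta_r)$ has a subsequence along which, after measure-preserving relabellings, $\kappa_r\to\kappa$ in cut norm and $|\{\zeta_r\ne\zeta\}|\to0$. The degree functions then converge in $L^1$.

If moreover $\psi_{r,i}\to\psi_i$ in $L^1$, with a uniform bound, then

$$
\int\prod_{i\le k}\psi_{r,i}(x_i)\prod_{i<j}b\big(y_{ij},\kappa_r(x_i,x_j)\big)\,dx\longrightarrow\int\prod_{i\le k}\psi_i(x_i)\prod_{i<j}b\big(y_{ij},\kappa(x_i,x_j)\big)\,dx. \tag{2.2}
$$

This is the counting lemma, proved by replacing one factor at a time [16, Chapter 10].

### 2.3 Uniform routes

Testing on cylinder events shows that $\mathbb P$ is route-exchangeable if and only if

$$
\mathbb E\big[F(G^\sigma);\ \sigma\text{ is a route}\big]=\mathbb E\big[F(G);\ \sigma^{-1}\text{ is a route}\big] \tag{2.3}
$$

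for every finitely supported $\sigma$ and every measurable $F\ge0$. This says that $\mathbb P$ is invariant for the countable Borel equivalence relation that identifies $G$ with $G^\sigma$ for each route $\sigma$. Hence $\mathbb P$ is, in a unique way, a mixture of *ergodic* route-exchangeable laws, that is, laws trivial on invariant events [15, Section 3].

Let $\mathcal R_n=\mathcal R_n(G)$ be the set of routes that fix every $i>n$. These are the Hamiltonian paths of $G_{n+1}$ ending at $n+1$. For $\sigma\in\mathcal R_n(G)$ and $\ell\le n$,

$$
\{\tau\in\mathcal R_n(G):\tau(i)=\sigma(i)\text{ for all }i>\ell\}=\sigma\,\mathcal R_\ell(G^\sigma). \tag{2.4}
$$

Let $\mathcal G_n$ be the $\sigma$-field of events unchanged by the routes in $\mathcal R_n$. Then

$$
\mathbb E[F\mid\mathcal G_n]=\frac1{|\mathcal R_n|}\sum_{\sigma\in\mathcal R_n}F(G^\sigma). \tag{2.5}
$$

Indeed, the right side is $\mathcal G_n$-measurable by (2.4). For $A\in\mathcal G_n$, apply (2.3) to $F\mathbf 1_A/|\mathcal R_n|$ and sum over the permutations of $[n]$.

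The $\mathcal G_n$ decrease to the invariant $\sigma$-field. If $\mathbb P$ is ergodic, the reverse martingale theorem gives

$$
\mathbb P(G_k=g\mid\mathcal G_n)\to\mathbb P(G_k=g)\quad\text{a.s.} \tag{2.6}
$$

Since the right side of (2.5) does not involve $\mathbb P$, two ergodic laws are either equal or mutually singular.

A set of vertices $L=L(G)$ is *$n$-intrinsic* if $L(G^\sigma)=\sigma^{-1}L(G)$ for all $\sigma\in\mathcal R_n(G)$. For such a set and $\ell\le n$, formula (2.5) says that $\mathbb P(i\in L\mid\mathcal G_\ell)$ is the proportion of $\sigma\in\mathcal R_\ell$ with $\sigma(i)\in L$. The set $S$ is $n$-intrinsic for every $n$.

Finally, let $\rho_n$ be the permutation that reverses $[n]$. It is a route exactly when $1\sim n+1$, and in that case $n\in S$.

## 3 Local form of a uniform route

In this section $\mathbb P$ is any route-exchangeable law. Given $G$, draw $\gamma$ uniformly from $\mathcal R_n$. Let $P_n^k$ be the law of its first block $(\gamma(1),\dots,\gamma(k))$. Let $B_n^k$ be the law of its last block read backwards, $(\gamma(n),\dots,\gamma(n-k+1))$. Both are random probabilities on $[n]^k$. Define

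$$
\mu_n=P_n^1,\qquad d_n(u)=\sum_{v\sim u}\mu_n(v),\qquad a_n=d_n(n+1)=\mathbb P(1\sim n+1\mid\mathcal G_n).
$$

Level sets of $\mu_n$ and of $d_n$ are $n$-intrinsic. The random walk on $G_n$ with vertex weights $\mu_n$ has kernel and path weights

$$
K_n(u,v)=\frac{\mathbf 1_{u\sim v}\,\mu_n(v)}{d_n(u)},\qquad W_n^k(\mathbf v)=\mu_n(v_1)\prod_{i<k}K_n(v_i,v_{i+1}),
$$

with the convention $0/0=0$.

**Proposition 3.1.** *Let $k\ge1$ and $\delta\in(0,1]$. Let $e_n^{k,\delta}$ be the sum of $|P_n^k(\mathbf v)-W_n^k(\mathbf v)|$ over the $\mathbf v\in[n]^k$ such that $v_1\sim n+1$ and $d_n(v_i)\ge\delta$ for all $i<k$. Then*

$$
\frac1N\sum_{n=2k}^N\mathbb E\,e_n^{k,\delta}\le\frac{3k^2}{\delta}\sqrt{\frac{\log N}{N}}.
$$

The next result ensures that this comparison concerns a set of non-vanishing mass.

**Proposition 3.2.** *If $\limsup_N\mathbb E D_N/N>0$, there is $\delta_0>0$ such that*

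$$
\limsup_N\frac1N\sum_{n\le N}\mathbb P\big(1\sim n+1,\ d_n(1)\ge\delta_0\big)>0.
$$

### 3.1 Entropy and rotation

For $n\ge2k$, let $J_n^k$ be the joint law of the two blocks given $G$, and put $\Delta_n^k=\|J_n^k-P_n^k\otimes B_n^k\|$.

**Lemma 3.3.** *We have*

$$
\sum_{n=2k}^N\mathbb E\Delta_n^k\le k\sqrt{2N\log N},\qquad \mathbb E\|\mu_n-\mu_{n-1}\|=\mathbb E\Delta_n^1, \tag{3.1}
$$

*and*

$$
\big\|\mathbf 1_{v_1\sim n+1}P_n^k-a_nB_n^k\big\|\le\Delta_n^k. \tag{3.2}
$$

*Proof.* Let $H$ denote Shannon entropy, and put $h_n=\mathbb E H(P_n^k)\in[0,k\log n]$. Fix $G$ and $\sigma\in\mathcal R_n$. By (2.4), if $\gamma$ is conditioned to have the same last block as $\sigma$, the law of its first block is the image under $\sigma$ of $P_{n-k}^k(G^\sigma)$. By (2.5), the conditional entropy of the first block given the last is therefore $\mathbb E[H(P^k_{n-k})\mid\mathcal G_n]$.

The mutual information of the two blocks thus has mean $h_n-h_{n-k}$. Pinsker's inequality gives

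$$
\sum_{n=2k}^N\mathbb E\big[(\Delta_n^k)^2\big]\le2\sum_{n=2k}^N(h_n-h_{n-k})\le2k^2\log N,
$$

and the first claim follows from the Cauchy–Schwarz inequality.

Take now $k=1$. Since $\mu_n(G)$ is the image under $\sigma$ of $\mu_n(G^\sigma)$, the same conditioning gives $\Delta_n^1=\mathbb E[\,\|\mu_{n-1}-\mu_n\|\mid\mathcal G_n]$. This is the second claim.

Every $\sigma\in\mathcal R_n$ satisfies $\sigma(n)\sim n+1$. Hence $\sigma\mapsto\sigma\rho_n$ is an involution of $\{\sigma\in\mathcal R_n:\sigma(1)\sim n+1\}$, and it exchanges the two blocks. It follows that

$$
\mathbf 1_{v_1\sim n+1}P_n^k(\mathbf v)=\sum_{\mathbf u:\,u_1\sim n+1}J_n^k(\mathbf u,\mathbf v).
$$

Replacing $J_n^k$ by $P_n^k\otimes B_n^k$ turns the right side into $a_nB_n^k(\mathbf v)$, with total error at most $\Delta_n^k$. ∎

For $k=1$, (3.2) says that the predecessor of $n+1$ is nearly a $\mu_n$-weighted neighbour of $n+1$. By (3.1), the weights change slowly with $n$. The last block is thus nearly a weighted random walk, and the rotation carries this description to the first block. We now make this precise.

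### 3.2 Proof of Proposition 3.1

Fix $n\ge2k$. For $1\le j\le k$, let $t_j$ be the sum of

$$
\big|a_nB_n^j(\mathbf v)-\mathbf 1_{v_1\sim n+1}W_n^j(\mathbf v)\big|
$$

over the $\mathbf v\in[n]^j$ with $d_n(v_i)\ge\delta$ for all $i<j$. By (3.2), we have $t_1\le\Delta_n^1$ and $e_n^{k,\delta}\le\Delta_n^k+t_k$.

Let $j<k$. Since $a_n\le1$, the term of $t_{j+1}$ indexed by $(\mathbf v,w)$ is at most

$$
\big|B_n^{j+1}(\mathbf v,w)-B_n^j(\mathbf v)K_n(v_j,w)\big|+\big|a_nB_n^j(\mathbf v)-\mathbf 1_{v_1\sim n+1}W_n^j(\mathbf v)\big|\,K_n(v_j,w).
$$

Put $\ell=n-j$. Summing, and using (2.4) and (2.5) for the first term, we get

$$
t_{j+1}\le t_j+\mathbb E\Big[\mathbf 1_{d_n(\ell+1)\ge\delta}\,\big\|B_\ell^1-K_n(\ell+1,\cdot)\big\|\ \Big|\ \mathcal G_n\Big].
$$

We have $|d_n(\ell+1)-a_\ell|\le\|\mu_n-\mu_\ell\|$. Therefore (3.2), applied at time $\ell$, gives

$$
d_n(\ell+1)\,\big\|B_\ell^1-K_n(\ell+1,\cdot)\big\|=\big\|d_n(\ell+1)B_\ell^1-\mathbf 1_{v\sim\ell+1}\,\mu_n\big\|\le\Delta_\ell^1+2\|\mu_n-\mu_\ell\|.
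$$

Combining these inequalities,

$$
\mathbb E\,e_n^{k,\delta}\le\mathbb E\Delta_n^k+\frac1\delta\sum_{j=0}^{k-1}\Big(\mathbb E\Delta^1_{n-j}+2\,\mathbb E\|\mu_n-\mu_{n-j}\|\Big).
$$

By (3.1), the sum over $n$ is at most $\big(k+\delta^{-1}\sum_{j<k}(1+2j)\big)\sqrt{2N\log N}$. This is at most $3k^2\delta^{-1}\sqrt{N\log N}$. ∎

### 3.3 Proof of Proposition 3.2

The difficulty is that a possible seed might begin only a tiny proportion of the routes. We first show that few neighbours of the seed are of this kind. For $\eta>0$, define

$$
L=L_{n,\eta}=\{v\in S\cap[n]:\mu_n(v)<\eta/n\},\qquad U_{n,\eta}=\#\{v\in L:v\sim1\}.
$$

The set $L$ is $n$-intrinsic.

**Step 1: a fixed vertex is rarely in $L$.** We have $\mathbb P(1\in L)=\mathbb E\mu_n(L)\le\eta$. Fix $i$ and $M\le n$. For each permutation $\sigma$ of $[M]$ with $\sigma(1)=i$, (2.3) gives

$$
\mathbb P(\sigma\text{ is a route},\ i\in L)\le\mathbb P(1\in L).
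$$

Hence $\mathbb P(i\in L)\le\mathbb P(i\in S,\ \mu_M(i)=0)+M!\,\eta$. The event on the right decreases to the empty set as $M\to\infty$. Therefore

$$
\beta_i(\eta):=\limsup_n\mathbb P(i\in L_{n,\eta})\longrightarrow0\quad\text{as }\eta\to0.
$$

**Step 2: transfer to the neighbours of the seed.** Fix $\varepsilon>0$ and $k\ge1$. The variable $U_{n,\eta}$ counts the $j<n$ with $1\sim j+1$ and $j+1\in L$. We split these indices into three classes.

- Those with $a_j<\varepsilon$. Their expected number is at most $\varepsilon n$, because $a_j=\mathbb P(1\sim j+1\mid\mathcal G_j)$.
- Those with $a_j\ge\varepsilon$ and with $a_\ell<\varepsilon$ for all $\ell\in(j,j+k]\cap[n]$. They are more than $k$ apart, so there are at most $n/k+1$ of them.
- The others. For these, $j+1=\ell-i+1$ for some $i\in[k]$ and some $\ell\le n$ with $a_\ell\ge\varepsilon$.

For $2k\le\ell\le n$ and $i\in[k]$, (3.2) gives

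$$
\mathbb P(a_\ell\ge\varepsilon,\ \ell-i+1\in L)\le\frac1\varepsilon\,\mathbb E\big[a_\ell B_\ell^k(v_i\in L)\big]\le\frac1\varepsilon\big(\mathbb P(i\in L)+\mathbb E\Delta_\ell^k\big).
$$

Summing over $\ell$ and $i$, and using (3.1), we obtain

$$
\limsup_n\frac{\mathbb EU_{n,\eta}}n\le\varepsilon+\frac1k+\frac1\varepsilon\sum_{i\le k}\beta_i(\eta).
$$

Since $\varepsilon$ and $k$ are arbitrary, the left side tends to $0$ with $\eta$.

**Step 3: conclusion.** Write $\limsup_N\mathbb ED_N/N=4c$. By Step 2, we can choose $\eta$ such that $\limsup_n\mathbb P(U_{n,\eta}\ge cn)\le c$.

There are $D_N$ indices $n<N$ such that $n+1\in S$ and $n+1\sim1$. At these indices, $D_n$ takes the values $0,1,\dots,D_N-1$. Hence

$$
\sum_{n<N}\mathbb P(1\sim n+1,\ D_n\ge2cn)\ge\mathbb ED_N-2cN-1.
$$

If $D_n\ge2cn$ and $U_{n,\eta}<cn$, then $d_n(1)\ge(D_n-U_{n,\eta})\,\eta/n\ge c\eta$. With $\delta_0=c\eta$, the upper limit in the proposition is thus at least $4c-2c-c=c$. ∎

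## 4 Representation via graphons

### 4.1 Uniform seed

Theorem 1.2 rests on two propositions.

**Proposition 4.1.** *Let $\kappa$ be connected and non-bipartite.*

*(i) The law $\mathbb P_\kappa$ is route-exchangeable and ergodic.*

*(ii) Almost surely, every vertex has a positive density of neighbours and is a possible seed.*

**Proposition 4.2.** *Let $\mathbb P$ be route-exchangeable and ergodic. Then either $\mathbb ED_n=o(n)$, or $\mathbb P=\mathbb P_\kappa$ for a connected non-bipartite graphon $\kappa$.*

*Proof of Theorem 1.2.* Proposition 4.1 shows that (a) implies (b), and (b) clearly implies (c). Under (c), almost every ergodic component satisfies $\liminf\mathbb ED_n/n>0$, by Fatou's lemma. Proposition 4.2 then gives (a).

The mixing measure is unique because the $\mathbb P_\kappa$ are ergodic. For the last assertion, sort the ergodic components according to Proposition 4.2 and use dominated convergence. ∎

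#### 4.1.1 Proof of Proposition 4.1

(i) Route-exchangeability follows by permuting the variables in (1.1).

For an event $A$, put $\phi_A(x)=\mathbb P_{\kappa,x}(A)$. If $A$ and $C$ are cylinder events, (2.1) and reversibility give

$$
\mathbb P_\kappa\big(G\in A,\ 1\sim n+1,\ G^{\rho_n}\in C\big)\longrightarrow\frac1{\bar d}\int\phi_A(x)\,\kappa(x,z)\,\kappa(z,w)\,\phi_C(w)\,dx\,dz\,dw.
$$

Here $x,z,w$ stand for $X_1,X_{n+1},X_n$. This limit extends to every event $A$ by approximation, since $\int|\phi_A-\phi_{A'}|\le\mathbb P_\kappa(A\triangle A')$.

Let $A$ be invariant. By (2.3), the left side is at most $\mathbb P_\kappa(A\cap C)$. Letting $C$ approximate $A^c$, we find

$$
\int\phi_A(x)\,\kappa(x,z)\,\kappa(z,w)\,\big(1-\phi_A(w)\big)\,dx\,dz\,dw=0.
$$

So two steps of the chain lead almost surely from almost every point of $\{\phi_A>0\}$ into $\{\phi_A=1\}$. The same then holds for any positive even number of steps. If $\mathbb P_\kappa(A)>0$, (2.1) gives $m(\phi_A=1)=1$. Since $m$ is equivalent to Lebesgue measure, $\mathbb P_\kappa(A)=1$.

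(ii) By the ergodic theorem and the law of large numbers, the neighbours of $v$ have density $\int\kappa(X_v,y)\,m(dy)$, which is almost surely positive.

Fix $v\ge2$ and an even $r\ge2$. Call a tuple $v+1<j_1<\dots<j_r$ *successful* if

$$
1\sim j_1+1,\quad j_1\sim j_2+1,\quad\dots,\quad j_{r-1}\sim j_r+1,\quad j_r\sim v+1.
$$

Given such a tuple, reverse the first $j_1$ positions, then the first $j_2$, and so on. This produces a route starting at $j_r$. In this route $v$ immediately precedes $v+1$, because $r$ is even. Reversing its initial part up to $v$ gives a route starting at $v$. So $v\in S$.

Take $M$ tuples, and let all their indices and all the gaps between these indices tend to infinity. By (2.1), their success indicators become independent given $(X_1,X_{v+1})$, with common probability

$$
p_r=\bar d^{\,-r}\,\kappa^{(2r+1)}(X_1,X_{v+1}),
$$

where $\kappa^{(j)}$ is the $j$-th iterated kernel. Letting $M\to\infty$ shows that $v\in S$ almost surely on $\{p_r>0\}$.

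The measure $K^j(x,\cdot)$ is carried by $\{y:\kappa^{(j)}(x,y)>0\}$. By (2.1), for almost every $(x,y)$ there is thus an even $r\ge 2$ with $\kappa^{(2r+1)}(x,y)>0$. Since $(X_1,X_{v+1})$ has a density, $v\in S$ almost surely. ∎

#### 4.1.2 Proof of Proposition 4.2

Assume that $\limsup\mathbb ED_n/n>0$, and take $\delta_0$ from Proposition 3.2.

**Step 1: a step graphon.** Divide $[0,1]$ into intervals $I_v$ of lengths $\mu_n(v)$, for $v\in[n]$. Put $\kappa_n=\mathbf 1_{u\sim v}$ on $I_u\times I_v$. On $I_v$, put $\zeta_n=Z_v$ and $f_n=\mathbf 1_{v\sim n+1}$. The degree function of $\kappa_n$ equals $d_n(v)$ on $I_v$.

Let $g$ be a referral graph on $[k]$, with $k\ge2$. Denote by $q_\delta(g;\kappa,\zeta,f)$ the integral (1.1) for $g$, with the additional factor $f(x_1)\prod_{i<k}\mathbf 1_{d(x_i)\ge\delta}$.

Consider the $\mathbf v\in[n]^k$ whose types and adjacencies form the pattern $g$. By (2.5), their total $P_n^k$-mass is $\mathbb P(G_k=g\mid\mathcal G_n)$. Those that satisfy the restrictions of Proposition 3.1 have total $W_n^k$-mass $q_\delta(g;\kappa_n,\zeta_n,f_n)$. Therefore

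$$
\mathbb P(G_k=g\mid\mathcal G_n)\ge q_\delta(g;\kappa_n,\zeta_n,f_n)-e_n^{k,\delta}. \tag{4.1}
$$

**Step 2: passage to the limit.** Put $s_n=\mu_n\{v:v\sim n+1,\ d_n(v)\ge\delta_0\}$. Its mean is the probability in Proposition 3.2. Let $T$ be uniform on $[N]$ and independent of $G$. There is then $c>0$ such that $\mathbb P(s_T\ge c)\ge c$ for infinitely many $N$.

As $N\to\infty$, Proposition 3.1 and (2.6) give, in probability,

$$
e_T^{k,\delta}\to0,\qquad\mathbb P(G_k=g\mid\mathcal G_T)\to\mathbb P(G_k=g).
$$

Also, $e_n^{k,\delta}$ is monotone in $\delta$. By a diagonal argument, we can choose deterministic times $n_r\to\infty$ and realizations $G^{(r)}$ along which $s_{n_r}\ge c$ and both limits hold for all $k$, $g$ and $\delta$.

Apply Section 2.2 to the corresponding step graphons, with $(\zeta_n,f_n)$ as the type function. Let $(\kappa,\zeta,f)$ be a subsequential limit. The degrees converge in $L^1$, so the set $E=\{f=1,\ d>0\}$ has measure at least $c$.

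If $|\{d=\delta\}|=0$, then (2.2) and (4.1) give $\mathbb P(G_k=g)\ge q_\delta(g;\kappa,\zeta,f)$. Letting $\delta\downarrow0$ through such values, we obtain

$$
\mathbb P\ \ge\ \int_E\mathbb P_{\kappa,x}\,dx \tag{4.2}
$$

on cylinder events, and hence on all events.

**Step 3: identification.** Choose a component $C$ of $\kappa$ with $|C\cap E|>0$. Let $\kappa'$ be the restriction of $\kappa$ to $C$, rescaled to $[0,1]$. The non-zero measure $\int_{C\cap E}\mathbb P_{\kappa,x}\,dx$ is bounded above by $\mathbb P_{\kappa'}$, and also by $\mathbb P$ because of (4.2). So these two laws are not mutually singular.

Suppose that $\kappa'$ is bipartite. Then $G$ is bipartite with positive $\mathbb P$-probability, and hence almost surely, by ergodicity. Its two classes are the odd and the even integers. A route alternates between them and fixes all large integers, so it starts at an odd vertex. This gives $D_n=0$ for all $n$, a contradiction.

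Thus $\kappa'$ is connected and non-bipartite, and $\mathbb P_{\kappa'}$ is ergodic by Proposition 4.1. Two ergodic laws that are not mutually singular are equal, so $\mathbb P=\mathbb P_{\kappa'}$. ∎

### 4.2 Simple criteria and block models

Condition (c) can often be checked without looking at routes.

**Corollary 4.3.** *Let $\mathbb P$ be route-exchangeable. It satisfies Theorem 1.2(a) if, almost surely, one of the following holds.*

*(i) The neighbours of the seed have lower density greater than $1/2$.*

*(ii) The neighbours of the seed have positive lower density, and $G$ has no independent set of positive upper density.*

*Proof.* Put $A=\{j:1\sim j+1\}$, and recall that $A\subset S$. In case (i), the set $A\cap(A+1)$ has positive lower density. It consists of possible seeds adjacent to $1$.

For case (ii), let $j<\ell$ be elements of $A$ with $j\sim\ell$. Then

$$
j+1,\dots,\ell,\ j,j-1,\dots,1,\ \ell+1,\ell+2,\dots
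$$

is a route, so $j+1\in S$. The set $\{j\in A:j+1\notin S\}$ is therefore independent, and has density zero. In both cases (c) holds. ∎

We can now characterize the likelihood (1.2) by its sufficient statistics. The parameters are allowed to lie on the boundary of their range.

**Corollary 4.4.** *Suppose that, for every $n$, $\mathbb P(G_n=g)$ depends on the referral graph $g$ only through $(N_n^q)_q$, $(N_n^{q\leftrightarrow r})_{q\le r}$ and $z_n$. If $\liminf D_n/n>0$ almost surely, there is a probability measure $\Pi$ such that, for all $n$ and $g$,*

$$
\mathbb P(G_n=g)=\int\mathcal L(g;\alpha,\pi)\,\Pi(d\alpha,d\pi).
$$

*Proof.* The law is route-exchangeable, so it is a mixture of laws $\mathbb P_\kappa$, with some mixing measure $\Lambda$. Fix types $q$ and $r$, and put $i_a=aM$ for $a\in[8]$, where $M\ge2$. Let $F$ be the event that $i_a$ has type $q$ for odd $a$ and type $r$ for even $a$.

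On $F$, permuting the edge indicators of the sixteen pairs $\{i_a,i_b\}$ with $a$ odd and $b$ even changes none of the statistics. Hence

$$
\mathbb P(F,\ i_1\sim i_2\sim i_3\sim i_4\sim i_1)=\mathbb P(F,\ i_1\sim i_2,\ i_3\sim i_4,\ i_5\sim i_6,\ i_7\sim i_8).
$$

Write $V_q=\zeta^{-1}(q)$. Letting $M\to\infty$ and using (2.1), we get

$$
\int m(V_q)^4\,m(V_r)^4\,(\tau_4-\tau_1^4)\,d\Lambda=0.
$$

Here $\tau_4$ and $\tau_1$ are the four-cycle density and the edge density of $\kappa$ on $V_q\times V_r$, for the normalized restrictions of $m$.

If $\lambda_1\ge\lambda_2\ge\cdots$ are the singular values of this kernel, then $\tau_4=\sum\lambda_i^4\ge\lambda_1^4\ge\tau_1^4$. Equality forces rank at most one, with constant singular vectors. So, for $\Lambda$-almost every law, $\kappa$ is a.e. equal to a constant $\pi_{qr}$ on each $V_q\times V_r$. With $\alpha_q=|V_q|$, formula (1.1) becomes (1.2). ∎

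### 4.3 Arbitrary seed

In practice the seed is seldom drawn uniformly. One should then require invariance only when the first vertex is also fixed. Under a stronger density assumption, this weaker symmetry is enough.

**Theorem 4.5.** *Suppose that $\mathbb P(G_n=g)=\mathbb P(G_n=g^\sigma)$ whenever $g$ and $g^\sigma$ are referral graphs on $[n]$, $\sigma(1)=1$ and $\sigma(n)=n$. Suppose also that, almost surely,*

$$
c(G):=\inf_{u,v\in\mathbb N}\ \liminf_n\frac1n\#\{j\le n:u\sim j,\ v\sim j+1\}>0.
$$

*Then $\mathbb P$ is a mixture of laws $\mathbb P_{\kappa,x}$. Conversely, $\mathbb P_{\kappa,x}$ satisfies both hypotheses for every $x$ if $\inf\kappa>0$, and in particular for the block models of [21].*

*Proof.* For the converse, the invariance follows from (1.1) with $x_1$ fixed. The law of large numbers gives $c(G)\ge(\inf\kappa)^2$.

For the direct statement, we may assume that $\mathbb P$ is ergodic for the routes that fix $1$. Then $c(G)=c$ and $Z_1$ are constant. Delete the seed and renumber the other vertices from $1$. Add to the type of each vertex $v$ a mark $f_v\in\{0,1\}$, recording whether it was adjacent to the deleted seed. The resulting law $\mathbb P'$ is carried by $A=\{f_1=1\}$. It is invariant and ergodic for the relation of Section 2.3 restricted to $A$.

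An ergodic invariant measure for the restriction of a countable Borel equivalence relation extends to a $\sigma$-finite ergodic invariant measure for the whole relation [1, Proposition 1.0]. Let $\nu$ be this extension, so that $\nu|_A=\mathbb P'$. Consider the property that, for every $v$, both sets

$$
\{j:f_j=1,\ v\sim j+1\}\qquad\text{and}\qquad\{j:v\sim j,\ v\sim j+1\}
$$

have lower density at least $c$. This property is invariant and holds $\mathbb P'$-almost surely, so it holds $\nu$-almost everywhere.

Invariance under $\rho_j$ gives

$$
\nu(f_j=1,\ 1\sim j+1)=\nu(f_1=1,\ 1\sim j+1)\le1.
$$

Averaging over $j$ and applying Fatou's lemma shows that $\nu$ has total mass at most $1/c$. The second density bound, with $v=1$, gives $\liminf D_n/n\ge c$. By Proposition 4.2, the normalization of $\nu$ is some $\mathbb P_\kappa$, with a type function $(\zeta,f)$.

Thus $\mathbb P'$ is the law of the graph visited from a uniform point of $\{f=1\}$. Redefine $\kappa(0,\cdot)=\kappa(\cdot,0)=f$ and $\zeta(0)=Z_1$. Restoring the deleted seed gives exactly $\mathbb P=\mathbb P_{\kappa,0}$. ∎

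## 5 Examples

In both examples $Q=1$.

**Example 5.1 (large degrees are not enough).** Join two distinct integers when at least one of them is even. For odd $n$, a Hamiltonian path of $G_n$ must place the $(n+1)/2$ odd vertices at the odd positions. So every route preserves parity and is an automorphism, and this deterministic graph is route-exchangeable.

Every vertex has a density of neighbours at least $1/2$, but $D_n=0$. By Proposition 4.1, non-bipartite graphons cannot produce this graph. Bipartite ones cannot either, since it contains triangles. Hence the possible seeds cannot be left out of Theorem 1.2, and the constant $1/2$ in Corollary 4.3 is optimal.

**Example 5.2 (no sublinear rate is enough).** Let $A=\bigoplus_{\mathbb N}\mathbb Z/2\mathbb Z$, and let $p$ be a probability on $A$ with full support and $p(0)\ge1/2$. Run a random walk $(X_i)$ with step law $p$. Join consecutive vertices, and join every other pair independently with probability $p(X_i-X_j)$. By translation invariance, with $x_n=0$,

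$$
\mathbb P(G_n=g)=\sum_{x_1,\dots,x_{n-1}\in A}\ \prod_{i<j}b\big(y_{ij},p(x_i-x_j)\big).
$$

This law is therefore route-exchangeable. For $n\ge3$ we have $\mathbb P(1\sim n)=p^{*n}(0)$, which tends to $0$ because $A$ is infinite. So the seed has $o(n)$ neighbours in $[n]$ on average, and no part of this law is a mixture of laws $\mathbb P_\kappa$.

Let $A_\ell$ be the subgroup generated by the first $\ell$ coordinates. The Fourier transform of $p$ is non-negative, so $p^{*j}$ is maximal at $0$. It follows that $p^{*j}(0)\ge2^{-\ell}p(A_\ell)^j$.

A vertex $j$ is counted by $D_n$ on the event $\{X_1=X_j=X_{j+1},\ 1\sim j,\ 1\sim j+1\}$. For $n\ge2$ this gives

$$
\mathbb ED_n\ge c\,n\,2^{-\ell(n)},\qquad \ell(n)=\min\{\ell:p(A_\ell)\ge1-1/n\},
$$

with an absolute constant $c>0$. If the tail of $p$ decreases fast enough, $\ell(n)$ grows as slowly as we wish. The bound $o(n)$ in Theorem 1.2 therefore cannot be improved.

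## 6 Conclusion

We have identified a symmetry that characterizes random walk sampling of dense graphs.

- If the order of the interviews is uniform given the graph and its last vertex, and the density condition holds, then the graph comes from a random walk on a random graphon.
- If the type counts, the edge counts and the last type are sufficient, this graphon is an SBM.
- If the seed is also distinguished, the representation persists with an arbitrary starting point, under a stronger density condition.

For model checking, this means that the uniform law of the route, which involves no unknown parameter, is the only constraint that mixtures of graphon walks impose on laws satisfying the density condition.

We have not classified the route-exchangeable laws with $\mathbb ED_n=o(n)$. They include walks on bipartite graphons, degenerate graphs such as Example 5.1, and walks on infinite groups. The last family shows that route-exchangeable graphs can be sparse and have infinite degrees, which is impossible for exchangeable graphs. Their classification, and the extension from chains to referral trees, remain open.
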